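# Local Minima of Distance Distribution Matching: All or Nothing on a Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance distribution matching, introduced by Huang and Dokmanić, recovers $N$ points from their unassigned distances by minimizing a nonconvex loss over densities on $M$ cells. We ask whether a local minimizer can be partly right. For random points on a loop, with $M$ prime and $N^2\le M^{1-\varepsilon}$, we show that it cannot. With high probability, every local minimizer is either an exact solution or puts a vanishing fraction of its mass on every congruent copy of the true set. In the second case its loss is asymptotically three quarters of the loss of the uniform density. The landscape therefore has no spurious local minima below this level. The line behaves differently: its loss has $\Omega(M)$ spurious local minimizers below any fixed fraction of $N^2$. Folding the distances onto a loop removes these low-lying minimizers.

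## I. Introduction

We consider the recovery of $N$ points from their pairwise distances when the pair behind each distance is unknown. This is the turnpike problem on a line and the beltway problem on a loop [2]. Huang and Dokmanić [1] divide the domain into $M$ cells and replace the point set by a density with values in $[0,1]$ and total mass $N$. They fit its distance distribution to the data by projected gradient descent, and call the method distance distribution matching (DDM).

Their convergence theorem is local. For $N=100$ the certified radius is about $0.5$, while the signal has norm $10$. It leaves open what a failed run can look like. A loop has $2M$ congruent solutions, and a density can be shared among many of them, with different points favouring different copies. One might therefore expect local minima of every quality. We show that on a loop all such compromises are unstable.

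### A. Related Work

Polynomial-time recovery of random sparse signals on a line is known for $N\le M^{1/2-\varepsilon}$ [3]. On periodic benchmarks, the observed running time of projection methods grows exponentially in $N^2/M$ [4]. Other optimization methods for both problems are given in [5]. These works do not describe the local minima of DDM.

Global landscape results exist for phase retrieval with Gaussian measurements [6], for overparameterized phase retrieval with random masks [7], and for assigned distances in a relaxed dimension [8]. DDM has fixed measurements, no overparameterization and no assignments. To our knowledge, the only previously published landscape results for it are the local theorems of [1].

Our results have two precedents. The level $3/4$ is also the level of the saddle points of the expected loss in [6]. The minima that we find on the line resemble the shifted and truncated kernels of sparse blind deconvolution [9].

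### B. Uniqueness

Zhang and Zhang [10] prove global stability for nonnegative periodic signals with $N=O(\sqrt M)$, among signals carried by a given random support. In our setting the support is unknown. Moreover, uniqueness and stability do not exclude local minimizers with positive loss, which are our subject. We do not assume uniqueness; it follows from Theorem 1.

### C. Our Approach and Paper Outline

We pick a random point of the true set and record the value of the density at its image in each congruent copy. As $N$ grows, this record converges to a random vector, which we call the profile. The optimality conditions pass to the profile, and we show that they force it to be empty or concentrated on one copy. Passing to such a limit follows the idea of concentration-compactness [11].

Sections II and III state the results for the loop and the line. Section IV reduces the main theorem to four lemmas, and Section V discusses its limitations. The remaining proofs are in the Appendices.

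## II. The Beltway Problem

Throughout, $\varepsilon>0$ is fixed, $M$ is prime, $N\to\infty$ and $N^2\le M^{1-\varepsilon}$. The set $A$ is a uniformly random $N$-subset of $\mathbb Z_M$, and $x=\mathbf 1_A$. An *isometry* is a map $\sigma(i)=\pm i+t$, and $\sigma A$ is a *copy* of $A$.

We write $*$ for convolution, $(z\star w)(y)=\sum_i z_iw_{i+y}$, and $z(B)=\sum_{i\in B}z_i$. The coordinate vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm.

**Problem 1 (Beltway).** Given the distance histogram $r=x\star x$, find a copy of $A$.

### A. Distance Distribution Matching

Up to normalization, the program of [1] is

$$\min_{z\in\mathcal S}F(z)=\|z\star z-r\|^2,\qquad \mathcal S=\Big\{z\in[0,1]^M:\sum_i z_i=N\Big\}.\tag{DDM-B}$$

Let $G=\frac14\nabla F$ and $H=\frac14\nabla^2F$. Then

$$G=(z\star z-r)*z,\qquad H_{ij}=2(z\star z)(i-j)+(z*z)(i+j)-r(i-j).$$

A cell $i$ is *fractional* if $0<z_i<1$.

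**Definition 1.** A vector $z\in\mathcal S$ is a *second-order point* if, for some $\lambda$,

$$G_i\le\lambda\ \text{ when } z_i>0,\qquad G_i\ge\lambda\ \text{ when } z_i<1,\tag{1}$$

and if

$$h^THh\ge0\quad\text{for every $h$ supported on fractional cells with }\textstyle\sum_i h_i=0.\tag{2}$$

Every local minimizer is a second-order point.

### B. The Landscape

**Theorem 1.** *Fix $\delta>0$. With probability tending to one, every second-order point $z$ of (DDM-B) is either the indicator of a copy of $A$ or satisfies*

$$\max_\sigma z(\sigma A)\le\delta N,\qquad \Big|\|z\|^2-\frac N2\Big|\le\delta N,\qquad \Big|F(z)-\frac32N^2\Big|\le\delta N^2.\tag{3}$$

The uniform density has loss $(2+o(1))N^2$. Thus a descent method that converges to a second-order point must find an exact solution once it has removed slightly more than a quarter of that loss.

As an example of (3), let $z=\frac12\mathbf 1_B$, where $B$ is a random set of $2N$ cells outside $A$. Property (R2) below, applied to $A\cup B$, gives $\|G\|_\infty=o(N)$. It also shows that the restriction of $H$ to $B$ is the all-ones matrix plus a matrix with absolute row sums $o(N)$. So $z$ satisfies (1) and (2) to leading order, and the second alternative cannot be excluded at that order.

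## III. The Turnpike Problem

Now regard $A$ as a subset of $\{0,\dots,M-1\}\subset\mathbb Z$, and extend all vectors by zero. The program of [1] for the line is

$$\min_{z\in\mathcal S}F_{\rm T}(z)=\sum_{y=0}^{M-1}\Big(\sum_{i\in\mathbb Z}z_iz_{i+y}-\sum_{i\in\mathbb Z}x_ix_{i+y}\Big)^2.\tag{DDM-T}$$

**Theorem 2.** *Fix $0<c\le1/30$. With probability tending to one, (DDM-T) has at least $(c-o(1))M$ local minimizers with $0<F_{\rm T}\le(2c+o(1))N^2$.*

The proof is in Appendix C. The theorem concerns (DDM-T) as written, without the anchoring and pruning that [1] also describes.

The mutual information computed in [1] ranks the line as easier than the loop. For local minima of small loss, the ranking is reversed. Reducing the signed turnpike distances modulo $M$ produces $r$, so Theorem 1 also applies to folded turnpike data. A solution is then unfolded by trying its $N$ gaps as the cut.

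## IV. Analysis of the Landscape

Let $W=r-Ne_0$ and $T_i=\sum_{k+l-j=i}z_jz_kz_l$. Then $G=T-Nz-W*z$, and on $\mathcal S$,

$$F(z)=\|z\star z\|^2-2N\|z\|^2-2\langle z,W*z\rangle+\|r\|^2,\qquad \|z\star z\|^2\ge2\|z\|^4-N.\tag{4}$$

The inequality counts only the trivial solutions of $i+j=k+l$.

### A. Random Configurations

A *link* is a tuple $(i,j,a,a')$ with $a,a'\in A$ and $i-j=a-a'\ne0$. Thus $\langle z,W*z\rangle$ is the sum of $z_iz_j$ over all links. A link determines two copies containing $i$ and $j$, namely $A+i-a$ and $i+a'-A$.

Put $\rho_z(\sigma)=\frac1N\sum_i z_iz_{\sigma(i)}$. Let $c_\sigma=2$ for translations, including the identity, and $c_\sigma=1$ for reflections.

**Lemma 1.** *There is $C=C(\varepsilon)$ such that, for every $\delta\in(0,1)$ and some $\eta=\eta(\varepsilon,\delta)\in(0,\delta)$, the following hold with probability tending to one.*

- **(R1)** *$|A\cap\sigma A|\le C$ for every $\sigma\ne\mathrm{id}$.*
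- **(R2)** *Each equation $\pm a_1\pm a_2\pm a_3=t$ has at most $\delta N$ solutions in $A$ in which no point occurs with both signs.*
- **(R3)** *For every probability vector $\nu$, the sum of $\nu_i\nu_j$ over links whose two copies both have $\nu$-mass below $\eta$ is at most $\delta$.*
- **(R4)** *For every $z\in\mathcal S$ and every copy, all but $\delta N$ cells $i$ of that copy satisfy*
$$T_i\le N\sum_{\sigma:\,\rho_z(\sigma)\ge\eta}c_\sigma\rho_z(\sigma)z_{\sigma(i)}+\delta N.$$

We call a sequence of sets *regular* if, for each $\delta=1/2,1/3,\dots$, these properties eventually hold. For a regular sequence, uniformly over cells and copies,

$$0\le W\le C,\quad x*x\le C,\quad W*\mathbf 1_{\sigma A}\le N\mathbf 1_{\sigma A}+o(N),\quad \|r\|^2=(2+o(1))N^2.\tag{5}$$

### B. The Limiting Profile

Let $U$ be a countable, possibly empty, subset of an infinite torsion-free abelian group. Let $g\in[0,1]^U$ be random, and suppose that $b=\mathbb Eg$ has positive entries with sum at most one. Given $\alpha,\ell\ge0$, put

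$$\beta_u=b_u-\ell,\qquad K(0)=\alpha,\qquad K(d)=2\,\mathbb E(g\star g)(d)\quad(d\ne0).$$

In the application, $U$ indexes the copies that carry a positive fraction of the mass, and $b_u$ is that fraction.

**Definition 2.** These data form a *stable profile* if $K$ is square-summable and the following hold.

- **(P1)** If $\ell>0$, then $U$ is finite and $\sum_u b_u=1$. If $\ell>0$ or $\alpha>0$, then $\alpha=2\,\mathbb E\|g\|^2-1$.
- **(P2)** Almost surely, for $u\in U$, we have $(K*g)_u\le\beta_u$ when $g_u>0$ and $(K*g)_u\ge\beta_u$ when $g_u<1$.
- **(P3)** If $u\ne v$ and $g_u,g_v$ both lie in $(0,1)$ with positive probability, then $K(u-v)\le\alpha$.
- **(P4)** Suppose $\ell>0$. Let $h\in\mathbb R^U$ be a bounded function of $g$ and an independent fair sign. If $h_u=0$ whenever $g_u\in\{0,1\}$, and $\sum_u\mathbb Eh_u=0$, then
$$Q(h):=\mathbb E\langle h,K*h\rangle-\|\mathbb Eh\|^2+\|\mathbb E(g\star h+h\star g)\|^2\ge0.$$

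**Lemma 2.** *Take a regular sequence and a second-order point $z$ for each term. With limits along a nonprincipal ultrafilter, there is a stable profile such that*

$$\alpha=2\lim\|z\|^2/N-1,\qquad \max_u b_u=\lim\max_\sigma z(\sigma A)/N,$$

*where an empty maximum is zero.*

### C. All or Nothing

The main step is to classify the stable profiles.

**Lemma 3.** *In a stable profile, either $U$ is empty or $b_u=1$ for some $u$.*

The second case gives approximate recovery, which the next lemma makes exact.

**Lemma 4.** *Along a regular sequence, if $z\in\mathcal S$ satisfies (1) and $z(A)=N-o(N)$, then eventually $z=x$.*

*Proof of Theorem 1.* Suppose the theorem fails for some $\delta$. Lemma 1 and a diagonal argument give a regular sequence with second-order points that are not copies and violate (3). Apply Lemmas 2 and 3.

If some $b_u=1$, apply isometries and pass to a subsequence with $z(A)=N-o(N)$. This contradicts Lemma 4.

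If $U$ is empty, then $\max_\sigma z(\sigma A)=o(N)$ along the ultrafilter. Also (P1) gives $\alpha=0$, and (R3) gives $\langle z,W*z\rangle=o(N^2)$. By (4) and (6) below, $\|z\star z\|^2/N^2\to1/2$. Hence $F/N^2\to\frac12-1+2=\frac32$. So (3) holds for some terms, a contradiction. ∎

## V. Conclusion

For sparse random points on a loop, a local minimizer of DDM is exact as soon as it puts a fixed fraction of its mass on one solution. All other local minimizers have asymptotically the same loss. The line has no such gap above zero loss.

We have not determined whether the level $\frac32N^2$ contains exact local minimizers, or how long a given initialization takes to get below it. The proof assumes noiseless data and gives no rate in $N$. It uses primality to order the limiting group. Composite $M$ and the dense regime $N^2\gtrsim M$ remain open.

## Appendix A: Proofs for Random Configurations

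### A. Proof of Lemma 1

We may draw the $N$ points independently, since they are distinct with probability tending to one.

***Step 1) Property (R1).*** Fix an integer $m>1/\varepsilon$. An isometry $\sigma\ne\mathrm{id}$ has at most one fixed point. So if $|A\cap\sigma A|>3m+1$, there are $m$ disjoint pairs $(a,\sigma a)$ in $A$. The probability that this happens for some $\sigma$ is at most $2M(N^2/M)^m\to0$.

***Step 2) Property (R2).*** By (R1), each point occurs in at most $3C$ of the counted solutions of a given equation. If there are more than $\delta N$ solutions, then $m=\lfloor\delta N/(9C)\rfloor$ of them are disjoint. This has probability at most

$$8M(N^3/M)^m/m!\le 8M\big(O(M^{-\varepsilon})\big)^m\to0.$$

***Step 3) Property (R3).*** We count complete bipartite graphs, as in [12]. Fix $k>2/\varepsilon$. With probability at least $1-M^{2k}(N^2/M)^{k^2}\to1$, there are no cells $i_1,\dots,i_k,j_1,\dots,j_k$ joined by $k^2$ links that use $2k^2$ distinct points of $A$.

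Call the links in (R3) *light*, and choose one for each ordered pair that has one. Let $p$ be the $\nu\otimes\nu$-measure of these pairs. By (R1), the sum in (R3) is at most $Cp$.

Draw the $2k$ cells independently from $\nu$. By two applications of Jensen's inequality, all $k^2$ pairs have light links with probability at least $p^{k^2}$. In that event two of the chosen links share a point of $A$.

For two given pairs, expose every cell except an endpoint of the second pair that is not an endpoint of the first. If the links share a point, this last cell lies in one of at most four determined copies, each of mass below $\eta$. Hence $p^{k^2}\le4k^4\eta$, and it suffices to take $\eta$ small.

***Step 4) Property (R4).*** The sampling idea comes from lower bounds for locally decodable codes [13]. In the sum defining $T_i$, the terms with a given $k$ have total weight $N\rho_z(\sigma)z_k$, where $\sigma$ is the translation taking $i$ to $k$. The same holds for $l$, and for $j$ with the reflection taking $i$ to $j$.

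Call a triple $(j,k,l)$ *spread* if these three isometries all have $\rho_z<\eta$. If $i$ violates the inequality in (R4), its spread triples have total weight above $\delta N$.

Draw three independent lists of $n=\lceil\varepsilon\delta N/12\rceil$ cells from $z/N$, and put $\vartheta=n/N$. Let $Y_i$ count the spread triples for $i$ with one entry from each list. For a violating cell, $\mathbb EY_i\ge\vartheta^3\delta N$. Grouping pairs of triples by their shared list positions gives

$$\operatorname{Var}Y_i\le(1+3\vartheta+3\vartheta^2\eta N)\,\mathbb EY_i.$$

For small $\eta$ and large $N$, Chebyshev's inequality gives $Y_i\ge\vartheta^3\delta N/2$ with probability at least $1/2$.

Let $B$ be the set of cells with at least $\vartheta^3\delta N/2$ representations $k+l-j$ from the lists. It depends only on the lists, and $|B|\le2N^2/\delta$. If (R4) fails, some choice of lists makes $B$ contain at least $\delta N/2$ points of a copy. After applying an isometry to the lists, this copy is $A$. A union bound over all lists bounds the probability by

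$$M^{3n}\,2^N(2M^{-\varepsilon}/\delta)^{\delta N/2}\to0.\qquad∎$$

## Appendix B: Proofs for the Landscape Analysis

### A. Proof of Lemma 2

All limits and asymptotic statements in this proof are along the ultrafilter.

***Step 1) Construction.*** Let $\mathbb T$ be the ultraproduct of the groups $\mathbb Z_M$. It is torsion-free because $M$ is prime and tends to infinity. Identify a sequence of isometries $u(a)=\pm(a+t)$ with $u=(t,\pm1)\in\mathbb T\times\mathbb Z$.

Put $b_u=\lim z(uA)/N$ and $U=\{u:b_u>0\}$. By (R1), $\sum_u b_u\le1$. Choosing a heaviest copy in each term gives the formula for $\max_u b_u$. Let $g$ be the limit in law of $(z_{u(a)})_{u\in U}$, where $a$ is uniform in $A$, and put $g_u=0$ outside $U$.

Define $\alpha$ as in the statement, $\ell=-\lim\lambda/N$, and $\rho(\sigma)=\lim\rho_z(\sigma)$. At least $M-N$ cells have $\lambda\le G_i\le T_i$, and $\sum_iT_i=N^3$. Also $G_i\ge-(1+C)N$ everywhere. Therefore

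$$-(1+C)N\le\lambda\le N^3/(M-N)=o(N),$$

so $0\le\ell<\infty$. Since $\langle G,z\rangle\le\lambda N$,

$$\|z*z\|^2=\|z\star z\|^2\le N\|z\|^2+\langle z,W*z\rangle+o(N^2)=O(N^2).\tag{6}$$

In particular, $\sum_\sigma\rho_z(\sigma)^2=O(1)$.

***Step 2) Pairs of fractional cells.*** For each $\eta>0$, (6) shows that only boundedly many cells have $(z*z)(2i)>\eta N$. For two other fractional cells $i\ne j$, apply (2) to $e_i-e_j$. This gives $H_{ij}\le(\alpha+\eta+o(1))N$.

If $\alpha<0$, there are at least $N/2$ fractional cells, and $H_{ij}\ge-C$ gives a contradiction. Hence $\alpha\ge0$.

If $j=\sigma(i)\neq i$, then $H_{ij}\ge Nc_\sigma\rho_z(\sigma)-C$. So, for $\sigma\ne\mathrm{id}$,

$$c_\sigma\rho(\sigma)\le\alpha\quad\text{if unboundedly many pairs $(i,\sigma(i))$ are fractional.}\tag{7}$$

***Step 3) Mass outside the copies.*** For any finite set $\Sigma$ of isometries,

$$T_i\ge N\sum_{\sigma\in\Sigma}c_\sigma\rho_z(\sigma)z_{\sigma(i)}-O(|\Sigma|^2).\tag{8}$$

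This follows by grouping the triples as in Appendix A, since two entries of a triple determine the third.

Take $\delta,\eta$ as in (R3), and let $w$ be the restriction of $z$ to the cells outside the finitely many copies with $b_u\ge\eta$. Every link with $w_i>0$ is light for $z/N$, so $\langle w,W*z\rangle\le\delta N^2$. Now use $\langle w,G\rangle\le\lambda\|w\|_1$ and (8) with $\Sigma=\{\mathrm{id},\sigma\}$. For every $\sigma\ne\mathrm{id}$,

$$\lim\frac1N\Big(\alpha\|w\|^2+\ell\|w\|_1+c_\sigma\rho(\sigma)\sum_iw_iz_{\sigma(i)}\Big)\le\delta.\tag{9}$$

All three terms are nonnegative. Letting $\delta\to0$ proves both identities in (P1).

We next claim that $\rho(\sigma)=\sum_u\mathbb Eg_ug_{\sigma u}$ for $\sigma\ne\mathrm{id}$, where $\sigma u$ denotes composition. By (R1), the right side is the limiting contribution of the pairs $(i,\sigma(i))$ with both cells in the selected copies. This settles the case $\rho(\sigma)=0$. If $\rho(\sigma)>0$, then (9) for $\sigma$ and $\sigma^{-1}$ shows that the other pairs contribute nothing as $\delta\to0$.

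Translation by $d$ changes $u$ by $\pm(d,0)$. The reflection $i\mapsto d-i$ changes it by $\pm(d,2)$, and counts each unordered pair twice. Consequently

$$c_\sigma\rho(\sigma)=K(\sigma u-u)\qquad(\sigma\ne\mathrm{id}).\tag{10}$$

Thus $K$ is square-summable, and (7) gives (P3).

***Step 4) First-order conditions.*** Fix $u\in U$. For every $a\in A$ we have $(W*z)_{u(a)}\ge z(uA)-1$. By (5), the average over $a$ is at most $z(uA)+o(N)$. Hence $(W*z)_{u(a)}/N\to b_u$ in probability.

By (R4) and (8), outside a fraction $\delta$ of the points $a$, the value $T_{u(a)}/N$ is within $\delta+o(1)$ of the finite sum

$$\sum_{\sigma:\,\rho(\sigma)\ge\eta}c_\sigma\rho(\sigma)z_{\sigma u(a)}.$$

Let $\delta\to0$ and use (10). Then $G_{u(a)}/N$ converges in law, jointly with the profile, to $(K*g)_u-b_u$. So (1) gives (P2). In turn, (P2) gives $b_u\ge\ell$, so $U$ is finite when $\ell>0$.

***Step 5) Second-order conditions.*** Let $\ell>0$. The mass outside the copies in $U$ is $o(N)$. By (5) and (8), every cell outside these copies has $G_i\ge-o(N)>\lambda$. So $z$ vanishes there.

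Consider any bounded vectors $z'$ on these copies whose profiles converge to $f$. The sum $\|z'\star z'\|^2$ runs over solutions of

$$u_1(a_1)+u_2(a_2)=u_3(a_3)+u_4(a_4).$$

By (R2), only $o(N^2)$ solutions have no cancellation among $a_1,a_2,a_3$. If one pair cancels, then by (R1) the other pair also cancels, apart from $O(N)$ solutions. Two of the three pairings correspond to translations and one to reflections. The calculation leading to (10) therefore gives $\|z'\star z'\|^2/N^2\to2\|\mathbb E f\star f\|^2$.

Likewise, (R2) gives $\langle z',W*z'\rangle/N^2\to\|\mathbb Ef\|^2$. Hence

$$F(z')/N^2\to2\|\mathbb Ef\star f\|^2-2\,\mathbb E\|f\|^2-2\|\mathbb Ef\|^2+2.\tag{11}$$

Let $h$ be as in (P4), not almost surely zero. Suppose first that it is continuous in $g$. Assign signs to the points of $A$ that are asymptotically fair and independent of their profiles. Evaluate $h$ at each point to obtain a vector $\tilde h$, set to zero on the $O(1)$ cells shared by two copies.

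The sum of $\tilde h$ is $o(N)$. Subtracting an $o(1)$ multiple of $(z_i(1-z_i))_i$ makes it admissible in (2). Apply (11) to $z+t\tilde h$ and compare the coefficients of $t^2$. This gives

$$Q(h)=\lim\tilde h^TH\tilde h/N^2\ge0.$$

General $h$ follow by approximation in $L^2$, with the same correction of the sum. ∎

### B. Proof of Lemma 3

Suppose that $\gamma=\max_ub_u=b_o$ lies in $(0,1)$. Put $q=\|b\|^2$ and $s=\mathbb E\|g\|^2$, so that $s\ge q$. We use $\mathbb E\|g\|_1\le1$ repeatedly.

***Step 1) We have $K\le\alpha$ and $\beta\le\alpha$.*** Suppose $\kappa=\max K>\alpha$. By the definition of $K$ and (P3), there are $u\ne v$ with $K(u-v)=\kappa$ such that $g_u=1$ and $g_v>0$ with positive probability. On this event $\|g\|_1>1$, and (P2) gives $\kappa\le\beta_v\le\beta_o$. But then (P2) at $o$ forces $\|g\|_1\ge1$ almost surely, a contradiction. So $K\le\alpha$.

If $\beta_o>\alpha$, then (P2) forces $\|g\|_1>1$ whenever $g_o<1$. This is also impossible, since $\gamma<1$. So $\beta\le\alpha$, and (P2) becomes

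$$(K*g)_u\ge\beta_u\quad(u\in U),\qquad\text{with equality when }g_u>0.\tag{12}$$

If $\alpha=0$, then $K=0$ and $\ell\ge\gamma>0$. Yet (P1) gives $\sum_dK(d)=2\,\mathbb E\|g\|_1^2-1\ge1$. Hence $\alpha>0$, and so $\alpha=2s-1$ and $K=2\,\mathbb Eg\star g-e_0$. Averaging (12), first alone and then against $g$, gives

$$K*b\ge\beta\ \text{ on }U,\qquad\langle b,\beta\rangle=\mathbb E\langle g,K*g\rangle=\tfrac12(\|K\|^2+\alpha).\tag{13}$$

***Step 2) The multiplier $\ell$ is positive.*** By (13), $2\langle K,b\star b\rangle\ge\|K\|^2+\alpha$. Therefore

$$\alpha+(q-\alpha)^2\le\alpha+\|K-b\star b\|^2\le\|b\star b\|^2.\tag{14}$$

We need a weighted form of the classical bound on additive quadruples of integers (compare [14, Ch. X]). For a probability vector $b$ with maximum $\gamma$,

$$\|b\star b\|^2\le\tfrac23\gamma+\tfrac13\gamma^3-\tfrac53q(\gamma-q).\tag{15}$$

To prove it, give the group a translation-invariant total order, as is possible for every torsion-free abelian group. The trivial solutions of $u+v=u'+v'$ contribute $2q^2-\sum b_u^4$. In every other solution, one pair lies strictly inside the other.

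Bound the weight of one inner element by $\gamma$. Three independent samples from $b$ are distinct with probability $1-3q+2\sum b_u^3$, and each is equally likely to be the middle one. Thus

$$\begin{aligned}\|b\star b\|^2&\le\tfrac23\gamma\Big(1-3q+2\sum b_u^3\Big)+2q^2-\sum b_u^4\\&=\tfrac23\gamma-2q(\gamma-q)+\sum b_u^3\big(\tfrac43\gamma-b_u\big).\end{aligned}$$

Since $b_u(\frac43\gamma-b_u)\le\frac13\gamma^2+\frac23\gamma(\gamma-b_u)$, the last sum is at most $\frac13\gamma^2q+\frac23\gamma^2(\gamma-q)$. Using $\gamma^2\le q\le\gamma$ gives (15).

If $b$ has mass below one, adding weights at most $\gamma$ at new elements only increases $\|b\star b\|$. So in every case $\alpha\le\frac23\gamma+\frac13\gamma^3$, and

$$\ell\ge\gamma-\alpha\ge\tfrac13\gamma(1-\gamma^2)>0.\tag{16}$$

Hence $U$ is finite, $b$ is a probability vector, and (P4) applies.

***Step 3) If $|U|\ge3$, then $\ell\ge0.29\gamma$.*** Put $q'=q-\gamma^2$. By (13),

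$$\gamma-\ell\le(K*b)_o\le\alpha\gamma+\tfrac12\sum_{d\ne0}K(d)^2+\tfrac12q',\qquad q-\ell=\alpha s+\tfrac12\sum_{d\ne0}K(d)^2.$$

Subtracting gives

$$\gamma(1-\gamma)-\tfrac32q'\le(2s-1)(\gamma-s)\le(2\gamma-1)(\gamma-s).$$

Suppose $\gamma>1/2$. Substituting $s\ge\gamma^2+q'$ gives $2\gamma(1-\gamma)^2\le(\frac52-2\gamma)q'$, so $q'>\frac23(1-\gamma)^2$. However, there are at least two weights besides $b_o$, and by (16) each is at least $\ell\ge(1-\gamma)/4$. This forces $q'\le\frac58(1-\gamma)^2$. Hence $\gamma\le1/2$.

Now put $\xi=1-\alpha/\gamma\le\ell/\gamma$, and suppose $\xi<0.29$. By (16), $\gamma>0.36$, so $\frac53q>2(\gamma-\alpha)$. Also

$$(q-\alpha)^2\ge(\gamma-\alpha)^2-2(\gamma-\alpha)(\gamma-q).$$

Together with (14) and (15), these give $\alpha+(\gamma-\alpha)^2\le\frac23\gamma+\frac13\gamma^3$. Dividing by $\gamma$ and using concavity in $\gamma\in[0,\frac12]$, we get

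$$\xi\ge\tfrac13+\gamma\xi^2-\tfrac13\gamma^2\ge\min\big(\tfrac13,\ \tfrac14+\tfrac12\xi^2\big).$$

Thus $\xi\ge1-1/\sqrt2>0.29$, a contradiction.

***Step 4) A bound on $Q$.*** Let $h_u=t_ug_u$, where $t$ may be random. For $d\ne0$, the Cauchy–Schwarz inequality gives

$$\big(\mathbb E(g\star h+h\star g)(d)\big)^2\le\tfrac12K(d)\,\mathbb E\sum_{v-u=d}g_ug_v(t_u+t_v)^2.$$

Summing over $d$ and using (12) gives

$$Q(h)\le4\big(\mathbb E\langle g,h\rangle\big)^2+\mathbb E\sum_u\beta_ug_ut_u^2+2\,\mathbb E\sum_{u\ne v}K(u-v)h_uh_v-\|\mathbb Eh\|^2.\tag{17}$$

Let $V=\{u:\beta_u<\alpha\}$. For $u\in V$, (12) gives $g_u\le\beta_u/\alpha<1$. Hence $\theta_u=\mathbb Eg_u^2/b_u$ lies in $(0,1)$.

For distinct $u,v\in V$, take $t_u=1/b_u$, $t_v=-1/b_v$, and $t=0$ elsewhere. This direction is admissible in (P4), and the third term of (17) is nonpositive. Therefore

$$4(\theta_u-\theta_v)^2\ge\ell/b_u+\ell/b_v.\tag{18}$$

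***Step 5) The set $V$ is empty.*** If $u\in U\setminus V$, then $\alpha\|g\|_1\ge(K*g)_u\ge\alpha$. Taking expectations forces equality, so

$$\|g\|_1=1\ \text{ almost surely},\qquad K(u-v)=\alpha\ \text{ for all }v\in U.\tag{19}$$

Suppose $V\ne\emptyset$. Let $\mathcal E$ be the event that the support of $g$ meets $V$, and let $\pi$ be its probability. We claim that on $\mathcal E$ the support lies in $V$, and that $\pi\le b(V)$. This is clear if $V=U$.

Otherwise (19) applies. Suppose the support contains some $u\notin V$ and $v\in V$ with positive probability. Since $(K*g)_v<\alpha$, it also contains some $w$ with $K(v-w)<\alpha$, and we may fix $w$. On this event let $h=\pm(2e_u-e_v-e_w)$, with the independent sign, and elsewhere let $h=0$. Then $Q(h)$ is a positive multiple of $K(v-w)-\alpha<0$. This contradiction proves the claim, with $\pi=b(V)$.

By Cauchy–Schwarz, $\theta_u\ge b_u/\pi\ge b_u/b(V)$ for $u\in V$. In particular $|V|\ne1$. Three cases remain.

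*a) $V=\{u,v\}$.* Put $D=\alpha-K(u-v)$. If $D=0$, then (12) gives $\|g\|_1<1$ on $\mathcal E$, contradicting $\pi\le b(V)$.

If $D>0$, then on $\mathcal E$ the vector $g$ minimizes the strictly convex function $\frac12\langle g,K*g\rangle-\langle\beta,g\rangle$ over $\mathbb R_+^V$, by (12). So it is constant there, with $g_u=b_u/\pi$ and $g_v=b_v/\pi$. Subtracting the two equalities in (12) gives $(D-\pi)(g_u-g_v)=0$. But $\alpha g_u\le\beta_u<\pi g_u$, so $D\le\alpha<\pi$. Hence $\theta_u=\theta_v$, contradicting (18).

*b) $|V|\ge4$.* By Step 3 and (18), the $\theta_u$ differ pairwise by at least $\sqrt{0.145}>0.38$. Four such numbers do not fit in $(0,1)$.

*c) $|V|=3$.* Let $\theta_u$ be the smallest, and put $y=b_u/(b_u+2\gamma)\le\theta_u$. By Step 3 and (18), the gap to the next value is at least $\frac12\sqrt{0.145/y}$. By the AM–GM inequality, the largest value exceeds

$$y+\tfrac12\sqrt{0.145/y}+0.38\ge3(0.145/16)^{1/3}+0.38>0.62+0.38=1,$$

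which is impossible.

***Step 6) Equal weights.*** We now have $\beta_u=\alpha$ for all $u$, so $b_u=1/k$ with $k=|U|\ge2$. By (19), $g$ is a probability vector and $K=\alpha$ on $U-U$. Since $\sum_dK(d)=1$, we get $\alpha=1/|U-U|$. The number $|U-U|$ is odd, which leaves two cases.

*a) $|U-U|\le2k+1$.* Here $\alpha k/2\ge3/14$; for $k=2$ use $|U-U|=3$. Let $u,v$ be the extreme elements of $U$. Their difference has a unique representation, so $\mathbb Eg_ug_v=\alpha/2$.

Let $I$ be the indicator of $g_ug_v>0$. Exchanging $u$ and $v$ if necessary, we have $\mathbb EIg_u^2\ge\alpha/2$. Put

$$\zeta=Ig_u/\mathbb E(Ig_u),\qquad h=\zeta(e_u-e_v),\qquad f=\mathbb E\zeta g.$$

Then $f$ is a probability vector with $f_u,f_v\ge\alpha k/2\ge3/14$, and $\langle h,K*h\rangle=0$. Expanding and using the extremality of $u$ and $v$, we get

$$\begin{aligned}Q(h)+2&=4\|f\|^2-4f_uf_v+2f_u^2+2f_v^2-4(f*f)(u+v)\\&\le6(f_u-f_v)^2+4(1-f_u-f_v)^2.\end{aligned}$$

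This convex function attains its maximum on the triangle $f_u,f_v\ge3/14$, $f_u+f_v\le1$ at a vertex. That maximum is $96/49<2$, contradicting (P4).

*b) $|U-U|\ge2k+3$.* Then $k\ge4$. The matrix $\Lambda=\operatorname{diag}(b)-\mathbb Egg^T$ annihilates constants and has trace $(1-\alpha)/2$. Its eigenvalues are at most $1/k$.

Suppose at most one eigenvalue exceeds $\alpha$. Then $(1-\alpha)/2\le1/k+(k-2)\alpha$, so

$$1-\frac2k\le(2k-3)\alpha\le\frac{2k-3}{2k+3}.$$

This is false for $k\ge4$. So two eigenvalues exceed $\alpha$.

For $\phi$ in the span of their eigenvectors, put $h_u=g_u(\phi_u-\langle\phi,g\rangle)$. This direction is admissible, with $\sum_uh_u=0$ and $\mathbb Eh=\Lambda\phi$. Choose $\phi\ne0$ satisfying the single linear condition $\mathbb E\langle g,h\rangle=0$. The third term of (17) equals $-2\alpha\,\mathbb E\|h\|^2$, so

$$Q(h)\le\alpha\,\phi^T\Lambda\phi-\|\Lambda\phi\|^2<0.$$

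This contradicts (P4) and completes the proof. ∎

### C. Proof of Lemma 4

Suppose that $h=z-x\ne0$ along a subsequence. Write $h=h^+-h^-$, where $h^-\ge0$ is supported on $A$ and $h^+\ge0$ on its complement. Both parts have the same mass $m=o(N)$. Put $\Delta=\sqrt N\|h\|$. Then $m\le\Delta$, and $\|h\|^2\le2m$ implies $\|h\|^2=o(\Delta)$.

Let $L=x\star h+h\star x$ and $P=h\star h$. Define $L^\pm$ from $h^\pm$ in the same way. By (1),

$$0\ge2\langle G,h\rangle=\|L\|^2+3\langle L,P\rangle+2\|P\|^2.$$

Consequently

$$\|P\|\le\|L\|,\qquad-\langle L,P\rangle\ge\|L\|^2/3.\tag{20}$$

***Step 1) The linear term.*** Nonnegativity and (5) give $2N\|h^\pm\|^2\le\|L^\pm\|^2=O(\Delta^2)$. Also

$$\langle L^+,L^-\rangle=2\sum_{j\notin A}h_j^+\sum_{a\in A}h_a^-\big[r(j-a)+(x*x)(j+a)\big].$$

The bracket is at most $2C$, and its sum over $a$ is $o(N)$ by (R2). By Cauchy–Schwarz, $\langle L^+,L^-\rangle=o(m\Delta)$. Hence $(2-o(1))\Delta^2\le\|L\|^2=O(\Delta^2)$.

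***Step 2) The quadratic term.*** The quantity $\|f\|_*=\|f\star f\|^{1/2}$ is the $L^4$ norm of the Fourier transform of $f$, and $\|f\star f'\|\le\|f\|_*\|f'\|_*$. By (20), $\|h\|_*=O(\sqrt\Delta)$. Since $x*x\le C$, we have $\|h^-\|_*^4\le C\|h^-\|^4=o(\Delta^2)$.

Therefore $\|P-h^+\star h^+\|=o(\Delta)$. As $L^+\ge0$, (20) gives

$$\big(\tfrac23-o(1)\big)\Delta^2\le\langle L^-,h^+\star h^+\rangle=2m\|h^+\|^2+2\sum_{\text{links}}h_i^+h_j^+h_a^-.\tag{21}$$

***Step 3) The links.*** The first term on the right of (21) is $o(\Delta^2)$, and the sum is at most $Cm^2$. So $\Delta=O(m)$.

Apply (R3) to $\nu=h^+/m$. Light links contribute at most $\delta m^2$ to the sum. Since

$$\sum_\sigma h^+(\sigma A)^2=2\|x\star h^+\|^2=O(m^2),$$

only $O(\eta^{-2})$ copies have $\nu$-mass at least $\eta$. The links belonging to one such copy contribute at most

$$m\sum_ah_a^-h^+_{\sigma(a)}\le m\|h\|^2=o(\Delta^2).$$

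Thus the right side of (21) is at most $(2\delta+o(1))\Delta^2$. Taking $\delta=1/4$ gives a contradiction. ∎

## Appendix C: Proofs for the Turnpike Problem

### A. Proof of Theorem 2

We work on the events of Lemma 1 and Theorem 1. With high probability, all cyclic gaps of $A$ are also $o(M)$, and the last $\lfloor cM\rfloor$ cells contain $(c+o(1))N$ points.

For $0\le t\le cM$, let $x^t$ be the indicator of the cyclic shift $A+t$, and put

$$\mathcal S_t=\{z\in\mathcal S:z(A+t)\ge2N/3\}.$$

By (R1), these compact sets are disjoint.

***Step 1) A barrier.*** Suppose $z(A+t)=2N/3$. By (R1), only boundedly many other copies have mass at least $\eta N$, and their masses sum to at most $N/3+O(1)$. The links belonging to a copy contribute at most the square of its mass. So (R3) gives $\langle z,W*z\rangle\le(\frac59+o(1))N^2$, and (4) gives

$$F(z)\ge\big(\tfrac32-\tfrac{10}9-o(1)\big)N^2=\big(\tfrac7{18}-o(1)\big)N^2.$$

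The cyclic residual at $y\ne0$ is the sum of the linear residuals at $y$ and $M-y$. Hence $F\le4F_{\rm T}$, and $F_{\rm T}(z)\ge(\frac7{72}-o(1))N^2$.

***Step 2) A point below the barrier.*** A cyclic shift changes a distance only if exactly one of its endpoints wraps around. It then replaces $y$ by $M-y$. Let $\mu(y)\le r(y)$ count these pairs at distance $y$. By (5), $\sum_{y\ne0}r(y)(r(y)-1)=o(N^2)$. Therefore

$$F_{\rm T}(x^t)\le2\sum_y\mu(y)^2\le2\sum_y\mu(y)+o(N^2)\le(2c+o(1))N^2.$$

Since $2c<7/72$, a minimizer $z^t$ of $F_{\rm T}$ on $\mathcal S_t$ has $z^t(A+t)>2N/3$. It is therefore a local minimizer on $\mathcal S$.

***Step 3) The minimizer is spurious.*** If $F_{\rm T}(z^t)=0$, then $F(z^t)=0$, so $z^t=x^t$ by Theorem 1 and (R1). Then $x^t$ and $x$ have the same diameter. This means that the cyclic gaps at their two cuts have equal length. By (R1), at most $C$ gaps have that length, and they account for only $o(M)$ values of $t$. ∎
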